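# PAC Learning under Rényi Differential Privacy: Littlestone Dimension, Class Size, and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner must find an accurate classifier while protecting every training example. Under pure differential privacy, the number of examples needed for a concept class $H$ is characterized by its representation dimension $R\le\ln|H|$. Under approximate privacy, it is at most nearly linear in the Littlestone dimension $L$, which can be arbitrarily smaller. Rényi privacy lies between these notions, and the known general bounds leave its cost undetermined. It could be anywhere from $\sqrt R$ to $R$ for concentrated privacy, and anywhere from $\log R$ to $R$ at a fixed Rényi order.

We determine the worst-case cost in both settings, up to logarithmic factors. Under concentrated privacy, every finite class is properly learnable from $\tilde O(\sqrt{L\log|H|})$ examples. At a fixed order, $O(L\log(2L)\log(2+R))$ examples suffice, with no dependence on the size of the class or its domain. One family of classes nearly matches both bounds. When $L$ is bounded, we obtain the exact order for every class: $\Theta(\sqrt R)$ under concentrated privacy and $\Theta(\log R)$ at a fixed order.

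## 1 Introduction

PAC learning is the basic model of binary classification. A learner receives independent examples labeled by an unknown member of a class $H$, and must predict the labels of new examples. Without privacy, the VC dimension determines how many examples it needs.

The standard private learner applies the exponential mechanism to $H$ and uses $O(\log|H|)$ examples [MT07, KLN+11]. Beimel, Nissim and Stemmer [BNS13] improved this to $O(R)$, where $R$ is the representation dimension, and proved that this is optimal under pure privacy. Approximate privacy allows the guarantee to fail with a small probability $\delta$. The learnable classes are then those of finite Littlestone dimension $L$ [ABL+22], and nearly linearly many examples in $L$ suffice [MY26]. The difference can be large: lines in the plane $\mathbb F_q^2$ have $L=2$ and $R=\Theta(\log q)$ [FX15].

Privacy accounting in machine learning commonly uses a third notion, *Rényi differential privacy* (RDP) [Mir17], or its version for all orders, *zero-concentrated differential privacy* (zCDP) [BS16]. These definitions compose well and allow no event of total privacy failure. An approximately private learner can have infinite Rényi divergence, so the bounds in terms of $L$ do not transfer. To our knowledge, the best general upper bound under either definition is the pure bound $O(R)$. Group privacy gives lower bounds of only $\Omega(\sqrt R)$ and $\Omega(\log R)$.

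We show that a small Littlestone dimension always lets a Rényi-private learner approach these lower bounds, and we find the worst-case dependence on that dimension.

### 1.1 Our contribution

The table summarizes our results for constant accuracy, confidence and privacy parameters, and large $R$. The notation $\tilde O$ hides a factor $(\log\log|H|)^{3/2}$.

| Privacy | Upper bound (Corollary 7) | Lower bound, every class (Theorem 8) | Lower bound, hardest classes (Theorem 9) |
|---|---|---|---|
| zCDP | $\tilde O(\sqrt{L\log\lvert H\rvert})$ and $O(L\log(2L)\sqrt R)$ | $\Omega(\sqrt R)$ | $\Omega(\sqrt{L\log\lvert H\rvert})$ |
| RDP, fixed order | $O(L\log(2L)\log R)$ | $\Omega(\log R)$ | $\Omega(L\log(R/L))$ |

Thus the worst-case cost of concentrated privacy is the geometric mean of the Littlestone dimension and the log-cardinality. These bounds rely on the structure of concept classes. For general statistical tasks, Rényi privacy can be as costly as pure privacy even when approximate privacy is almost free (Section 4.3).

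The main step is a variational construction. Among measures on the version space that give each subclass $U$ mass at most $\Lambda^{\operatorname{Ldim}(U)}$, we maximize a concave power sum. A single first-order optimality condition then has two consequences. The resulting learner is approximately private, and replacing one example opens up only about $|H|^{\tilde O(1/L)}$ alternatives. A sequential procedure turns these two properties into Rényi privacy. A second, combinatorial construction removes the dependence on $|H|$.

Our results concern realizable learning on finite domains, and the algorithms are not computationally efficient. For an individual class with large $L$, the upper and lower bounds need not meet. We do not know whether $R$ can replace $\log|H|$ in the geometric mean.

### 1.2 Related work

Ghazi, Golowich, Kumar and Manurangsi [GGKM21] gave the first approximately private learners with sample size polynomial in $L$. Lyu [Lyu25] improved the bound, and Moran and Yan [MY26] made it nearly linear. Our proofs pass through nearly linear approximately private learners. We do not claim that rate as new, and we construct these learners because we need further properties of their outputs. Our second construction adapts the irreducible hypotheses of [GGKM21] and the specifying sets of Hegedűs [Heg95]. Two recent papers characterize the cost of approximately private learning [YDL27, SC27].

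For histograms, square-root and logarithmic savings over pure privacy are known under concentrated and truncated concentrated privacy [BS16, BDRS18]. Our threshold noise has tails modeled on the Gaussian and sinh-normal noise of those papers. Bun et al. [BGH+23] reduce $\delta$ for general statistical tasks, at a quadratic cost in sample size.

Our outer procedure uses several established devices. Likelihood ratios are truncated for privacy in [CKM+19, ZMC22], and noisy stopping rules are analyzed under Rényi privacy in [ZW20, ZMC22]. Scoring an output by its distance to a dataset that supports it is the inverse sensitivity method [AD20]. Capping each record's contribution by linear constraints comes from node-private graph analysis [KNRS13]. Finally, the constraints in our variational construction are analogous to those defining Frostman measures in geometric measure theory.

## 2 Preliminaries

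We recall what we need about learning (Section 2.1) and privacy (Section 2.2).

### 2.1 PAC learning

Let $X$ be finite, let $Z=X\times\{0,1\}$, and let $H\subseteq\{0,1\}^X$ with $|H|\ge2$. A function $h$ *extends* $T\subseteq Z$ if $h(x)=y$ for all $(x,y)\in T$. Write $H_T$ for the members of $H$ that extend $T$, and call $T$ *realizable* if $H_T\ne\emptyset$. A distribution $D$ on $Z$ is realizable if its support is. Put $\operatorname{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$.

An *$(\eta,\beta)$-learner* receives independent examples from any realizable $D$ and, with probability at least $1-\beta$, outputs $h$ with $\operatorname{err}_D(h)\le\eta$. It is *proper* if it always outputs a member of $H$.

The *Littlestone dimension* $\operatorname{Ldim}(U)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, all of whose paths are realized by $U$ [Lit88]. Set $\operatorname{Ldim}(\emptyset)=-1$ and $L=\operatorname{Ldim}(H)$. The dimension is monotone, and $1\le\operatorname{VC}(H)\le L\le\log_2|H|$. For every nonempty $U$ and every $x$,
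$$\min_{y\in\{0,1\}}\operatorname{Ldim}(\{h\in U:h(x)=y\})\le\operatorname{Ldim}(U)-1.\tag{1}$$

Let $R$ be the least number for which some distribution $Q$ on $\{0,1\}^X$ satisfies
$$Q\{h:\operatorname{err}_D(h)\le1/4\}\ge e^{-R}\quad\text{for every realizable }D.\tag{2}$$
Up to an additive constant, this is the *representation dimension* of [BNS13]. We have $\ln2\le R\le\ln|H|$.

**Theorem 1 (Consistent hypotheses [BEHW89]).** *Let $G$ have VC dimension at most $d$, and let $D$ be any distribution on $Z$. The probability that some $g\in G$ with $\operatorname{err}_D(g)>\eta$ is consistent with $m$ independent examples is at most*
$$16\cdot2^{-\eta m/2}\sum_{i\le d}\binom{2m}{i}.$$

The usual statement has the constant $2$ and assumes $m\ge8/\eta$. For smaller $m$, the bound above is at least one.

### 2.2 Differential privacy

Write $d(S,S')$ for Hamming distance. Two datasets are *neighbors* if they differ in at most one record. Privacy is required on all inputs, including unrealizable ones. When an algorithm reads a stream, we count its stopping time as part of its output.

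**Definition 1 (RDP and zCDP [Mir17, BS16]).** For $\alpha>1$, let $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_P[(dP/dP')^{\alpha-1}]$. An algorithm is *$(\alpha,\varepsilon)$-RDP* if this divergence is at most $\varepsilon$ between its output laws on any two neighbors. It is *$\rho$-zCDP* if it is $(\alpha,\rho\alpha)$-RDP for every $\alpha>1$.

Both notions are preserved by post-processing.

**Theorem 2 (Group privacy [Mir17, BS16]).** *Suppose $d(S,S')\le k$ and an event has probability $u$ on input $S$. Then its probability on $S'$ is at least $\varphi_k(u)$, where*
$$\varphi_k(u)=u^2e^{-2\rho k^2}\ \text{ under $\rho$-zCDP},\qquad \varphi_k(u)=\big(ue^{-(\alpha-1)\varepsilon}\big)^{(\alpha/(\alpha-1))^k}\ \text{ under $(\alpha,\varepsilon)$-RDP}.$$

Both forms come from Hölder's inequality $P'(E)\ge e^{-D_\alpha(P\|P')}P(E)^{\alpha/(\alpha-1)}$. For the first, take $\alpha=2$ and use that $\rho$-zCDP gives $k^2\rho$-zCDP for groups of size $k$. For the second, iterate $k$ times. In both cases $\varphi_k$ is convex and increasing, with $\varphi_k(0)=0$.

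## 3 Rényi-Private Learning

Section 3.1 describes the algorithm, RényiLearn, and Section 3.2 states its guarantees.

### 3.1 RényiLearn algorithm

The algorithm starts from a learner with weak approximate privacy and a bound on how many alternatives can appear when records are changed.

**Definition 2 (Base learner).** Let $\kappa\ge1$. An *$(n,\kappa)$-base learner* consists of output probabilities $M(h\mid S)$ for $S\in Z^n$, and a truncation $0\le\tilde M\le M$, such that:

- **(B1)** $M(E\mid S)\le12\,M(E\mid S')+\frac1{16n}$ for all events $E$ and neighbors $S,S'$.
- **(B2)** $\sum_h\tilde M(h\mid S)\ge7/8$ for all $S$.
- **(B3)** $\sum_h\max_{S':\,d(S,S')\le j}\tilde M(h\mid S')\le e^{\kappa j}$ for all $S$ and all integers $j\ge0$.

Fix noise parameters $0<\sigma\le1$ and $0\le\zeta\le\sigma$, and define
$$v_0=0,\qquad v_{r+1}=v_r+\sigma\sqrt{1+v_r}+\zeta v_r,\qquad K=\min\{r:v_r\ge4\kappa\},\qquad B=96K.$$
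We view $e^{-v_r}$ as the probability that a random threshold is at least $r$. This tail is Gaussian when $\zeta=0$ and doubly exponential when $\zeta>0$.

A *batch* is an array $Y\in Z^{n\times B}$. A *selection* $\tau\in[B]^n$ picks one record from each row, giving a sample $Y_\tau$. For a hypothesis $h$ and $t>0$, say that $Y$ *supports* $(h,t)$ if there are weights $\xi(\tau)$ with
$$0\le\xi(\tau)\le B^{-n}\tilde M(h\mid Y_\tau),\qquad\sum_\tau\xi(\tau)\ge t,\qquad\sum_{\tau:\,\tau_i=b}\xi(\tau)\le\frac t{2K}\quad\text{for all }i,b.\tag{3}$$
In words, a random selection produces $h$ with probability at least $t$, and no single record accounts for much of that probability.

Let $r_Y(h,t)$ be the Hamming distance from $Y$ to the nearest batch supporting $(h,t)$. Pairs that no batch supports are discarded. Integrals over pairs use counting measure in $h$ and Lebesgue measure in $t$.

> **Algorithm 1: RényiLearn$(M,\tilde M,\sigma,\zeta)$**
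>
> **Input:** a stream of examples, an $(n,\kappa)$-base learner, and noise parameters $\sigma,\zeta$.
>
> **For** each new batch $Y$ of $nB$ examples:
> 1. Set $p_Y(h,t)=\frac16\exp(-v_{r_Y(h,t)})$.
> 2. With probability $\int p_Y$, draw $(h,t)$ with density proportional to $p_Y$, output $h$, and halt.
> 3. Otherwise discard $Y$ and continue.

Lemma 10 shows that $\int p_Y\le1/2$, so the algorithm is well defined. It is proper whenever $M$ is.

**Comparing to the exponential mechanism.** That mechanism charges a penalty linear in distance, which must outweigh all $|H|$ candidates. Here, changing fewer than $K$ records creates essentially no new candidates, and each further $K$ changes multiply our bound on their volume by only $e^\kappa$. Rényi privacy permits a penalty that grows quadratically or exponentially in the tail. We can therefore take $K$ of order $\sqrt\kappa$ or $\log\kappa$.

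### 3.2 Theoretical results on privacy, sample size, and error

We first analyze RényiLearn for an arbitrary base learner, and then supply the base learners.

**Privacy.** The privacy loss at distance $r$ is at most $v_{r+1}-v_r$. This is unbounded, but (B3) makes large distances rare enough to control its exponential moments. The proof is in Appendix A.1.

**Theorem 3 (Privacy).** *There is an absolute constant $C_0\ge1$ such that RényiLearn is $(\alpha,C_0\alpha\sigma^2)$-RDP for every $\alpha>1$ with $16\alpha\zeta\le1$. In particular, it is $C_0\sigma^2$-zCDP when $\zeta=0$.*

**Sample size.** By (B1), a typical output depends little on any one selected record. Hence every batch supports a constant volume of pairs. The proof is in Appendix A.2.

**Theorem 4 (Sample Size).** *On every batch, RényiLearn halts with probability at least $1/24$. Its expected sample size is therefore $O(nK)$ on every input. Moreover, $K=O(\sqrt\kappa/\sigma)$, and $K=O(\ln(2\kappa)/\zeta)$ when $\zeta>0$.*

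**Error rates.** Near the observed batch, the output law is dominated by that of the base learner on a random selection. Distant pairs contribute little. The proof is in Appendix A.3.

**Theorem 5 (Error Rate).** *If $M$ is an $(\eta,\beta)$-learner, then RényiLearn is an $(\eta,\,8\beta+24e^{-3\kappa})$-learner.*

**Base learners.** Every proper learner satisfies (B3) with $\kappa=O(\log|H|)$. The main point of the next theorem is that this can be divided by $L$, up to a logarithm, while $n$ remains nearly linear in $L$. The proof is in Appendix A.4. For $\eta,\beta\in(0,1/4]$, write
$$\ell_0=\ln\frac1{\eta\beta},\qquad\ell_1=\ln\frac{\log_2|H|}{\eta\beta},\qquad\ell_2=\ln\frac L{\eta\beta}.$$

**Theorem 6 (Base Learners).** *Every class $H$ has the following base learners, each of which is an $(\eta,\beta)$-learner:*

1. *a proper one with $n=O(L\ell_1/\eta)$ and $\kappa=O(\ell_1\log|H|/L)$;*
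2. *one with $n=O(L\ell_2/\eta)$ and $\kappa=O(R\ell_0)$.*

**Corollary 7 (Main Result).** *Let $\rho,\varepsilon\in(0,1]$ and $\alpha>1$. Every class $H$ has $(\eta,\beta)$-learners with the following guarantees and expected sample sizes:*
$$\begin{aligned}
&\text{proper and $\rho$-zCDP:}&&O\Big(\frac{\sqrt{L\log|H|}\;\ell_1^{3/2}}{\eta\sqrt\rho}\Big),\\
&\text{$\rho$-zCDP:}&&O\Big(\frac{L\ell_2\sqrt{R\ell_0}}{\eta\sqrt\rho}\Big),\\
&\text{$(\alpha,\varepsilon)$-RDP:}&&O\Big(\big(\alpha+\sqrt{\alpha/\varepsilon}\big)\frac{L\ell_2\ln(R\ell_0)}{\eta}\Big).
\end{aligned}$$
*The same holds with a fixed sample size, at an additional factor $O(\log(1/\beta))$.*

*Proof.* Apply Theorem 6 with failure probability $\beta/32$. Within the stated bounds we may assume $\kappa\ge\ln(32/\beta)$, so Theorem 5 gives failure probability at most $\beta/2$. For zCDP, take $\sigma=\sqrt{\rho/C_0}$ and $\zeta=0$. For RDP, take $\sigma=\sqrt{\varepsilon/(C_0\alpha)}$ and $\zeta=\min\{\sigma,1/(16\alpha)\}$. Theorems 3 and 4 give the claims.

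For a fixed sample size, output a fixed concept if the algorithm has not halted after $\lceil24\ln(2/\beta)\rceil$ batches. This is post-processing, and it adds at most $\beta/2$ to the failure probability. ∎

## 4 Lower Bounds

We state the lower bounds for a fixed sample size $m$. They extend to expected sample size up to constants: a sequential learner with failure probability $1/8$ can be truncated at eight times its worst-case expected sample size. The proofs are in Appendix A.5.

### 4.1 Learning any class

The first bound is the standard packing argument, as in [BNS13, BS16].

**Theorem 8.** *A $(1/4,1/4)$-learner for $H$ has $2\rho m^2\ge R-1$ if it is $\rho$-zCDP, and $m\ge(\alpha-1)\ln\frac R{1+\alpha\varepsilon}$ if it is $(\alpha,\varepsilon)$-RDP.*

Fix $\eta,\beta\le1/4$, the parameters $\alpha,\varepsilon$, and a bound on $L$. For large $R$, Theorem 8 and Corollary 7 show that every such class has sample complexity $\Theta(\sqrt{R/\rho})$ under zCDP and $\Theta(\log R)$ under RDP.

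### 4.2 Learning many lines

We take a direct sum of the class studied by Feldman and Xiao [FX15]. For a prime $q>256$, let $H_{k,q}$ have domain $([k]\times\mathbb F_q^2)\cup\{\star\}$. A concept is the indicator of one non-vertical line in each of the $k$ planes, and it labels $\star$ by $0$.

**Theorem 9.** *The class $H_{k,q}$ has $L=2k$ and $\ln|H_{k,q}|=L\ln q$. For $\eta\le1/16$, an $(\eta,1/4)$-learner for it satisfies*
$$m\ge\frac k{256\eta}\sqrt{\frac{\ln(q/16)}{2\rho}}\ \text{ under $\rho$-zCDP},\qquad m\ge\frac{k(\alpha-1)}{256\eta}\ln\frac{\ln(q/4)}{1+\alpha\varepsilon}\ \text{ under $(\alpha,\varepsilon)$-RDP}.$$

The first bound is $\Omega(\sqrt{L\log|H|}/(\eta\sqrt\rho))$, and it applies to improper learners. It matches Corollary 7 up to the factor $\ell_1^{3/2}$. Since $\ln q\ge R/L$, the second matches Corollary 7 up to $O(\log^2(2L))$, for fixed $\eta,\alpha,\varepsilon$ and large $q$.

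### 4.3 Beyond concept classes

No analogue of Corollary 7 holds for arbitrary statistical tasks, with the approximate and pure sample sizes in place of $L$ and $R$.

Let each record be $(u,i,b_i)$, where $u\in[U]$ and $b\in\{0,1\}^s$ are unknown and $i$ is uniform in $[s]$. The task is to output either $u$ or a vector within Hamming distance $s/4$ of $b$. Under approximate privacy, $O(\log(1/\delta))$ records suffice to release their common value $u$. Under pure privacy, $O(s)$ records suffice to learn $b$.

Now let $s$ be large, let $m\le s/100$, and draw $u,b$ uniformly. At least $0.99s$ bits of $b$ are unseen, so the output is a good vector with probability at most $1/2$. By Theorem 2 and Jensen's inequality, the probability $w$ of outputting $u$ satisfies $\varphi_m(w)\le1/U$. Thus $w<1/4$ for large $U$, and success probability $3/4$ requires $\Omega(s)$ records under RDP or zCDP.

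## A Omitted Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\mathbb E_\tau$ for the average over uniform selections, and $P_Y(h)=\mathbb E_\tau M(h\mid Y_\tau)$.

### A.1 Proof of privacy

We first bound the volume of pairs near a batch.

**Lemma 10.** *For an integer $j\ge0$, if $r_Y(h,t)<(j+1)K$, then*
$$t\le2\,\mathbb E_\tau\max_{S:\,d(S,Y_\tau)\le j}\tilde M(h\mid S).\tag{4}$$
*Consequently, writing $v=v_{r_Y(h,t)}$,*
$$\int p_Y\,e^{v/4}\le\frac12,\qquad\int_{r_Y\ge K}p_Y\le e^{-3\kappa}.\tag{5}$$

*Proof.* Let $Y'$ be a nearest supporting batch, with weights $\xi$. Summing the last constraint in (3) over the changed records gives
$$\sum_\tau\xi(\tau)\,d(Y_\tau,Y'_\tau)\le r_Y(h,t)\frac t{2K}<\frac{(j+1)t}2.$$
So selections with more than $j$ changes have weight less than $t/2$, and the others have weight at least $t/2$. The first constraint in (3) now gives (4).

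By (4) and (B3), the pairs with $r_Y<(j+1)K$ have volume at most $2e^{\kappa j}$. The increments of $(v_r)$ are nondecreasing, so $r\ge jK$ implies $v_r\ge jv_K\ge4\kappa j$. Summing over the shells $jK\le r_Y<(j+1)K$, the two integrals in (5) are at most $\frac13\sum_{j\ge0}e^{-2\kappa j}$ and $\frac13\sum_{j\ge1}e^{-3\kappa j}$. The claims follow because $\kappa\ge1$. ∎

*Proof of Theorem 3.* Give every batch an independent outcome, which is either a pair $(h,t)$ or the symbol $\bot$ for continuing. The output and stopping time are functions of these outcomes. Neighboring streams differ in one batch, so it suffices to compare the outcomes of neighboring batches $Y,Y'$.

The two outcome laws have the same support. Let $\lambda$ be their log-likelihood ratio. At a pair $(h,t)$, put $v=v_{r_Y}$ and $v'=v_{r_{Y'}}$. Since $|r_Y-r_{Y'}|\le1$,
$$|\lambda|\le\sigma\sqrt{1+v}+\zeta v\le2\sigma(1+v)\le4\sigma e^{v/4},\tag{6}$$
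and the same holds with $v'$. By (5),
$$\int|p_Y-p_{Y'}|\le\int(p_Y+p_{Y'})|\lambda|\le4\sigma.$$
Both probabilities of $\bot$ are at least $1/2$, so $|\lambda(\bot)|\le8\sigma$.

At a pair, (6), the AM–GM inequality and $16\alpha\zeta\le1$ give
$$\alpha|\lambda|\le4\alpha^2\sigma^2+\frac{1+v}{16}+\frac v{16}.$$
At $\bot$, we have $\alpha|\lambda|\le4\alpha^2\sigma^2+4$. Using $(1+v)^2e^{v/8}\le Ce^{v/4}$ and (5), we obtain
$$\mathbb E_Y[\lambda^2e^{\alpha|\lambda|}]\le C\sigma^2e^{4\alpha^2\sigma^2},$$
where $\mathbb E_Y$ is expectation over the outcome of batch $Y$.

Apply $e^y-1-y\le\frac12y^2e^{|y|}$ at $y=(\alpha-1)\lambda$ and at $y=-\lambda$. This gives
$$e^{(\alpha-1)\lambda}-1+(\alpha-1)(e^{-\lambda}-1)\le\tfrac12\alpha(\alpha-1)\lambda^2e^{\alpha|\lambda|}.$$
Put $s=\alpha(\alpha-1)\sigma^2$. Since $\mathbb E_Ye^{-\lambda}=1$ and $4\alpha^2\sigma^2\le8s+4$,
$$\mathbb E_Ye^{(\alpha-1)\lambda}\le1+Cse^{8s}\le e^{(C+8)s}.$$
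Taking logarithms and dividing by $\alpha-1$ proves the theorem. ∎

### A.2 Proof of sample size

*Proof of Theorem 4.* Fix $Y$. Let $M_{\tau,i}$ be the average of $M(\cdot\mid Y_{\tau'})$ over the $B$ selections $\tau'$ that agree with $\tau$ outside row $i$. Define
$$E_{\tau,i}=\{h:M(h\mid Y_\tau)>24M_{\tau,i}(h)\}.$$
Averaging (B1) gives $M(E_{\tau,i}\mid Y_\tau)\le\frac12M(E_{\tau,i}\mid Y_\tau)+\frac1{16n}$. So this probability is at most $1/(8n)$.

Remove these large likelihood ratios by setting
$$\xi_h(\tau)=B^{-n}\tilde M(h\mid Y_\tau)\,\mathbf 1\Big[h\notin\bigcup_iE_{\tau,i}\Big].$$
By (B2) and a union bound, $\sum_h\big(P_Y(h)-\sum_\tau\xi_h(\tau)\big)\le1/4$, and every term is nonnegative. Hence the hypotheses with $\sum_\tau\xi_h(\tau)\ge P_Y(h)/2$ have $P_Y$-mass at least $1/2$. For every $i,b$,
$$\sum_{\tau:\,\tau_i=b}\xi_h(\tau)\le24B^{-n}\sum_{\tau:\,\tau_i=b}M_{\tau,i}(h)=\frac{24P_Y(h)}B=\frac{P_Y(h)}{4K}.$$
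For each such $h$, the batch therefore supports $(h,P_Y(h)/2)$. By scaling the weights, it also supports every smaller $t$. Thus $\{r_Y=0\}$ has volume at least $1/4$, and $\int p_Y\ge1/24$.

Finally, the recursion for $v_r$ implies
$$\sqrt{1+v_{r+1}}\ge\sqrt{1+v_r}+\sigma/3,\qquad1+v_{r+1}\ge(1+\zeta)(1+v_r).$$
These give the two bounds on $K$. ∎

### A.3 Proof of error rate

*Proof of Theorem 5.* Let $E=\{h:\operatorname{err}_D(h)>\eta\}$. By (4) with $j=0$, every pair with $r_Y<K$ has $t\le2P_Y(h)$. Together with (5), this shows that batch $Y$ outputs a member of $E$ with probability at most $P_Y(E)/3+e^{-3\kappa}$.

Each $Y_\tau$ has law $D^n$, so $\mathbb EP_Y(E)\le\beta$. Each batch is independent of whether it is reached, and the expected number of batches reached is at most $24$. The failure probability is therefore at most $24(\beta/3+e^{-3\kappa})$. ∎

### A.4 Proof of the base learner theorem

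Both learners are built from measures indexed by sets of examples. Write $\|\nu\|$ for total mass, and set $\delta=1/(16n)$.

**Lemma 11.** *Let $G$ be a class of VC dimension at most $L$. Suppose that for each $T\subseteq Z$, there is a measure $\nu_T$ on the members of $G$ extending $T$, such that:*

- **(a)** *$\nu_{T\cup\{z\}}(E)\le2\nu_T(E)+\delta\|\nu_T\|$ for all $T,z,E$;*
- **(b)** *$\|\nu_T\|\le2\Lambda^{2L}$ for all $T$, and $\|\nu_T\|\ge1$ for realizable $T$.*

*For $S=(z_1,\dots,z_n)$, put $S_I=\{z_i:i\in I\}$ and*
$$F_S=\sum_{I\subseteq[n]}\nu_{S_I},\qquad M(\cdot\mid S)=F_S/\|F_S\|.$$
*Then $M$ satisfies (B1). On a realizable distribution, its error exceeds $\eta$ with probability at most $32\Lambda^{2L}(2n+1)^Le^{-\eta n/8}$.*

We use the same definitions for the shorter sample $S-A$, obtained by deleting the positions in $A\subseteq[n]$. The term $I=\emptyset$ makes every denominator positive.

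*Proof.* Suppose $S,S'$ differ at position $i$, and let $F=F_{S-\{i\}}$. By (a),
$$F(E)\le F_S(E)\le3F(E)+\delta\|F\|,$$
and likewise for $S'$. In particular $\|F_{S'}\|\le4\|F\|$. Hence
$$M(E\mid S)\le3F(E)/\|F\|+\delta\le12M(E\mid S')+\delta.$$

For realizable $S$, (b) gives $\|F_S\|\ge2^n$. So the failure probability is at most $2\Lambda^{2L}$ times the probability that, for a uniform $I\subseteq[n]$, some $g\in G$ of error above $\eta$ extends $S_I$. By Theorem 1, the latter is at most
$$16(2n+1)^L\,\mathbb E_I2^{-\eta|I|/2}=16(2n+1)^L\Big(\frac{1+2^{-\eta/2}}2\Big)^n\le16(2n+1)^Le^{-\eta n/8}.\qquad∎$$

#### Proof of Theorem 6, part 1

Set
$$\gamma=\frac L{2\log_2|H|}\le\frac12,\qquad p=\frac1{1-\gamma}\le2,\qquad\Lambda=\frac2{\gamma\delta}.$$
Call a measure $\mu$ on $H$ *feasible* if $\mu(U)\le\Lambda^{\operatorname{Ldim}(U)}$ for every $U\subseteq H$. Feasible measures form a compact convex set that is closed under restriction. Among the feasible measures supported on $H_T$, let $\mu_T$ maximize $\sum_c\mu(c)^{1-\gamma}$. Define $\nu_T(c)=\mu_T(c)^{1-\gamma}$.

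**Property (b).** Unit point masses are feasible, so $\|\nu_T\|\ge1$ when $T$ is realizable. Hölder's inequality gives $\|\nu_T\|\le|H|^\gamma\Lambda^L=2^{L/2}\Lambda^L\le\Lambda^{2L}$.

**Optimality.** The measure $\mu_T$ is positive throughout $H_T$. Otherwise, mixing in a missing point mass with small weight $s$ would gain $s^{1-\gamma}$ and lose only $O(s)$. Differentiating from $\mu_T$ toward any feasible $\mu$ supported on $H_T$ gives
$$\sum_{c\in H_T}\mu(c)\,\mu_T(c)^{-\gamma}\le\|\nu_T\|.\tag{7}$$

**Property (a).** We may assume $T$ is realizable. Fix $x$, and put $T_y=T\cup\{(x,y)\}$ for $y\in\{0,1\}$. The measures $\mu_{T_0},\mu_{T_1}$ have disjoint supports. By (1), their sum $\mu'$ satisfies
$$\mu'(U)\le(1+1/\Lambda)\Lambda^{\operatorname{Ldim}(U)}\quad\text{for all }U.$$
So $\mu'/(1+1/\Lambda)$ is feasible. On $H_T$, let $u=(\nu_{T_0}+\nu_{T_1})/\nu_T$. Then
$$\sum_c\nu_T(c)u(c)^p\le(1+1/\Lambda)\|\nu_T\|,\qquad\sum_c\nu_T(c)u(c)\ge\|\nu_T\|.$$
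The first inequality is (7). The second holds because the restrictions of $\mu_T$ are candidates in the optimizations for $T_0$ and $T_1$.

Let $\phi(u)=(1-\gamma)u^p+\gamma-u$. The two inequalities give $\sum_c\nu_T(c)\phi(u(c))\le\|\nu_T\|/\Lambda$. The function $\phi$ is convex, with minimum $\phi(1)=0$, and $\phi'(u)=u^{p-1}-1\ge\gamma/2$ for $u\ge2$. Hence $\phi(u)\ge\frac\gamma2(u-2)_+$, and
$$\sum_c\big(\nu_{T_y}(c)-2\nu_T(c)\big)_+\le\frac2{\gamma\Lambda}\|\nu_T\|=\delta\|\nu_T\|.$$
This proves (a). Since $\Lambda\le64n\log_2|H|$, Lemma 11 gives a proper $(\eta,\beta)$-learner satisfying (B1), with $n=O(L\ell_1/\eta)$.

**Properties (B2) and (B3).** For any $T\subseteq T'$, applying (7) to $\mu_{T'}$ gives
$$\sum_c\nu_{T'}(c)^p\,\nu_T(c)^{1-p}\le\|\nu_T\|.\tag{8}$$
Here and below, a term whose first factor is zero is read as zero. The function $(a,b)\mapsto a^pb^{1-p}$ is convex and homogeneous of degree one, and hence subadditive. Fix $A\subseteq[n]$, and sum (8) over all $I\subseteq[n]$ with $T'=S_I$ and $T=S_{I\setminus A}$:
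$$\sum_cF_S(c)^p\big(2^{|A|}F_{S-A}(c)\big)^{1-p}\le2^{|A|}\|F_{S-A}\|.$$
Normalizing, and using $\|F_{S-A}\|\le\|F_S\|$ and $p\le2$, we get
$$\mathbb E_{c\sim M(\cdot\mid S)}\Big[\Big(\frac{M(c\mid S)}{M(c\mid S-A)}\Big)^{p-1}\Big]\le4^{|A|}.$$

Let $\theta=(36n)^{1/\gamma}$. Since $p-1\ge\gamma$, Markov's inequality shows that this likelihood ratio exceeds $\theta^{|A|}$ with probability at most $(9n)^{-|A|}$. Set $\tilde M(c\mid S)=0$ if that happens for some nonempty $A$, and $\tilde M(c\mid S)=M(c\mid S)$ otherwise. The removed mass is at most $\sum_{j\ge1}n^j(9n)^{-j}=1/8$, which proves (B2).

Suppose $d(S,S')\le j\le n$. Some $A$ of size $j$ has $S-A=S'-A$, and then $\tilde M(c\mid S')\le\theta^jM(c\mid S-A)$. Therefore
$$\sum_c\max_{S':\,d(S,S')\le j}\tilde M(c\mid S')\le\sum_{|A|=j}\theta^j\le(n\theta)^j.$$
The case $j>n$ follows from $j=n$. So (B3) holds with $\kappa=\ln(n\theta)=O(\ell_1\log|H|/L)$. ∎

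#### Proof of Theorem 6, part 2

Let $N=C_1L\ge2L+1$, where $C_1$ is a sufficiently large integer constant. Call $f:X\to\{0,1\}$ *admissible* if every set of at most $N$ examples that $f$ extends is realizable. All members of $H$ are admissible. The admissible functions have VC dimension at most $L$, since any $L+1$ points they shattered would be shattered by $H$.

**Witnesses.** For realizable $T$, let $\psi(T)=2\operatorname{Ldim}(H_T)+|T|$. For each admissible $f$, fix a *witness* $T_f$ minimizing $\psi$ among the realizable sets that $f$ extends. Put $\Psi(f)=\psi(T_f)$. Then $|T_f|\le\Psi(f)\le\psi(\emptyset)=2L$. We claim that
$$h\text{ admissible},\quad h\ne f,\quad h\text{ extends }T_f\quad\Longrightarrow\quad\Psi(h)\le\Psi(f)-1.\tag{9}$$
Choose $x$ with $h(x)\ne f(x)$. Adding either label of $x$ to $T_f$ gives a realizable set, by admissibility. Adding $(x,f(x))$ cannot lower the dimension, since that would lower $\psi$. By (1), adding $(x,h(x))$ does lower it, which proves (9).

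**The measures.** Let $\Lambda=3N/\delta$ and $w(f)=\Lambda^{\Psi(f)}$. Given $V\subseteq Z$, scan the admissible functions extending $V$ in nonincreasing order of $\Psi$. Keep a function unless it extends the witness of one already kept. Let $\mathcal K_V$ be the set of kept functions, and let $\nu_V$ be $w$ restricted to $\mathcal K_V$.

Every admissible function extending $V$ extends the witness of some member of $\mathcal K_V$, possibly itself. By (9) and the scanning order, no member of $\mathcal K_V$ extends the witness of another.

It follows that every function $g:X\to\{0,1\}$ has a *specifying set*: a set of at most $N$ points on which at most one member of $\mathcal K_V$ agrees with $g$. There are three cases.

- If $g$ is inadmissible, take at most $N$ points on which its labels are unrealizable.
- If $g$ does not extend $V$, take one point where it disagrees with $V$.
- Otherwise $g$ extends $T_f$ for some $f\in\mathcal K_V$, and we take the points of $T_f$.

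**Property (b).** We show by induction on $\psi(T)$ that, for every $V$ and every realizable $T$ with $\psi(T)\le2L$,
$$\nu_V\{h:h\text{ extends }T\}\le2\Lambda^{\psi(T)}.\tag{10}$$
By (1), there is a function $g$ such that adding any example $(x,1-g(x))$ to $T$ lowers the dimension. Take a specifying set for $g$.

At most one of the functions counted in (10) agrees with $g$ on that set, and its weight is at most $\Lambda^{\psi(T)}$. Every other one extends one of at most $N$ sets $T'=T\cup\{(x,1-g(x))\}$. If an admissible function extends $T'$, then $T'$ is realizable, since $|T'|\le2L+1$. In that case $\psi(T')\le\psi(T)-1$. The total weight is thus at most
$$\Lambda^{\psi(T)}+2N\Lambda^{\psi(T)-1}\le2\Lambda^{\psi(T)}.$$
This also covers the base case, in which no $T'$ is realizable.

Taking $T=\emptyset$ gives $\|\nu_V\|\le2\Lambda^{2L}$. If $V$ is realizable, then $\mathcal K_V$ is nonempty, so $\|\nu_V\|\ge1$.

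**Property (a).** Repeat the preceding decomposition with $T=T_f$, this time excluding $f$. By (9), the exceptional function now has weight at most $w(f)/\Lambda$. So for every $V'$,
$$\nu_{V'}\{h\ne f:h\text{ extends }T_f\}\le\frac{2N+1}\Lambda w(f)\le\delta w(f).$$
Each $h\in\mathcal K_{V\cup\{z\}}\setminus\mathcal K_V$ extends $V$, and hence extends $T_f$ for some $f\in\mathcal K_V$ with $f\ne h$. Summing over $f$, these new members have total weight at most $\delta\|\nu_V\|$. This proves (a).

Since $\Lambda=48Nn$, Lemma 11 gives an $(\eta,\beta)$-learner satisfying (B1), with $n=O(L\ell_2/\eta)$. It always outputs an admissible function $f$.

**Compressing the output.** We replace $f$ by a hypothesis drawn from a distribution dominated by a fixed prior. The minimax argument follows the approach of [FX15].

Let $Q$ satisfy (2), and let $\mu$ be any distribution on $X$. Apply Theorem 1 to $H$ and to examples from $\mu$ labeled by $f$, using $\sum_{i\le L}\binom{2N}i\le(2eN/L)^L$. For large $C_1$, there is a set of at most $N$ points such that every $c\in H$ agreeing with $f$ on it has $\mu(c\ne f)\le1/20$. Such a $c$ exists because $f$ is admissible.

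Conditioning $Q$ on $\{g:\mu(g\ne c)\le1/4\}$ gives a distribution $\pi\le e^RQ$ with $\mathbb E_{g\sim\pi}\mu(g\ne f)\le0.3$. The distributions $\pi\le e^RQ$ form a compact convex set. By the minimax theorem, there is a single $\pi_f\le e^RQ$ with
$$\Pr_{g\sim\pi_f}[g(x)\ne f(x)]\le0.3\quad\text{for every }x.$$

Output the majority vote of $k$ independent draws from $\pi_f$, where $k$ is the least odd integer with $k\ge13\ell_0$. By Hoeffding's inequality, the vote differs from $f$ at any given point with probability at most $\eta\beta$. By Markov's inequality, the result is a $(2\eta,2\beta)$-learner. Post-processing preserves (B1).

On every input, the output law is at most $e^{kR}$ times the law of the majority of $k$ draws from $Q$. Thus (B2) and (B3) hold with $\tilde M=M$ and $\kappa=kR$. Halving $\eta$ and $\beta$ completes the proof. ∎

### A.5 Proofs of the lower bounds

*Proof of Theorem 8.* Let $Q$ be the output law on a fixed dataset. For realizable $D$, let $E=\{h:\operatorname{err}_D(h)\le1/4\}$. Theorem 2 and Jensen's inequality give $Q(E)\ge\varphi_m(3/4)$, so $R\le-\ln\varphi_m(3/4)$.

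Under zCDP, the right side is at most $2\rho m^2+1$. Under RDP, it is at most $(1+\alpha\varepsilon)e^{m/(\alpha-1)}$, because $\frac\alpha{\alpha-1}\le e^{1/(\alpha-1)}$. ∎

*Proof of Theorem 9.* Each plane has $q^2$ non-vertical lines, so $|H_{k,q}|=q^{2k}$. Two points with different first coordinates are shattered in each plane. Conversely, an online learner can predict $0$ on new points of a plane until it has seen two positive points there, which determine the line. It makes at most $2k$ mistakes. Hence $L=2k$.

Draw the $k$ lines independently and uniformly. Let $D$ put mass $1-16\eta$ on $(\star,0)$ and mass $16\eta/k$ on each plane. Within a plane, half of the mass is uniform on the line and half is uniform off it. Call $h$ *good on plane $i$* if its conditional error there is at most $1/4$.

A fixed $h$ is good for at most a $4/q$ fraction of the lines in a plane. Indeed, if $h$ is good, its mean on the line exceeds its mean off the line by at least $1/2$. It then exceeds the mean over the whole plane by at least $(1-1/q)/2\ge1/4$. The $q$ points of a random non-vertical line are pairwise independent, and each is uniform in its column. So the mean on the line has expectation equal to the mean over the plane, and variance at most $1/(4q)$. Chebyshev's inequality gives the claim.

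Now choose $i\in[k]$ uniformly and independently. An output with error at most $\eta$ is good on at least $3/4$ of the planes, so the learner's output is good on plane $i$ with probability at least $9/16$. By Markov's inequality, the number of examples in plane $i$ exceeds $j=\lfloor256\eta m/k\rfloor$ with probability at most $1/16$. With probability at least $1/2$, therefore, the output is good on plane $i$ and there are at most $j$ such examples.

Replace every example in plane $i$ by $(\star,0)$. Given $i$, the modified sample is independent of the $i$th line. On this sample, the output is good on plane $i$ with probability at most $4/q$. Theorem 2 and Jensen's inequality yield
$$4/q\ge\varphi_j(1/2).$$
Under zCDP, this says $2\rho j^2\ge\ln(q/16)$. Under RDP, it implies $(1+\alpha\varepsilon)e^{j/(\alpha-1)}\ge\ln(q/4)$. Substituting $j\le256\eta m/k$ gives both bounds. ∎
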